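\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\bm{u}}

\begin{document}
\title{Order-Optimal Differentially-Private Distributed Model Predictive Control of Large Linear Networks with One Bit per Subsystem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed model predictive control (DMPC) under shared constraints relies on messages that can disclose the states and models of the subsystems. Zhang, Wang, Song, and Li gave a differentially-private DMPC scheme whose guarantee covers one optimization run, and only those changes of a constraint function that vanish near the optimum. In this paper, we protect all data of each subsystem with a single pure privacy budget $\epsilon\le1$ for the infinite closed loop, and we determine what this costs in large networks. We consider $M$ disturbance-free linear subsystems with prediction horizon $N$ and $p$ global constraints. We assume public bounds on the margin $s$ and cost $\bar J$ of a strictly feasible plan, and on the energy $E$ of the load that one subsystem places on the constraints. Our algorithm uses public randomness, and each subsystem originates one bit. Local constraints, recursive feasibility of the local problems, and exponential convergence always hold. Let $\rho^2=E\ln(\min\{E,Np\}/\beta)/(M\epsilon^2)$ with $\beta\le1/8$, and suppose that $\rho\le s/1300$ and $M\epsilon^2\ge E\ln^2(Np)$. Then, with probability at least $1-\beta$, the global constraints hold at all times and the closed-loop cost per subsystem exceeds the centralized MPC optimum by $O(\bar J\rho/s)$. If moreover $M$ is even, $E\ge1024$, and $\beta\le1/256$, no private protocol, however interactive, improves on this in the worst case by more than an absolute factor.
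\end{abstract}

\section{Introduction}
Model predictive control (MPC) enforces state and input constraints by optimizing over a moving horizon~\cite{Mayne}. When many subsystems share a limited resource, such as the capacity of a feeder, the optimization contains global constraints. Distributed MPC (DMPC) commonly handles them by exchanging dual variables~\cite{WangOng}. These variables respond to the states, models, and costs of the subsystems, so anyone who listens to the network learns about such data.

Zhang, Wang, Song, and Li~\cite{Zhang} addressed this leakage with differential privacy (DP). Their main result is that a noisy dual gradient method reaches the optimum with a finite privacy budget, and they embed the method in a recursively feasible DMPC scheme. The guarantee has three limitations. Adjacent problems must have constraint functions that agree on a ball around the optimum. Since these functions are affine, they then agree everywhere, so no change of the state or model that affects them is covered. In addition, the budget accounts for one run of the optimizer. It includes neither later sampling instants nor the feasibility test, which computes the exact aggregate load. Finally, the states are shown to reach the terminal sets only under an extra condition on the optimization error.

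Other work treats private static resource allocation~\cite{Han,Wu,Huo} or private receding-horizon consensus~\cite{Ma}. Protection against replacement of an agent's whole data was studied for coupled convex programs in~\cite{Hsu,HZ18,HZ19}. The most accurate algorithms there use a trusted curator with access to raw data, which is unavailable when every message is overheard. Two algorithms without a curator are closest to ours. For packing problems with $M$ agents, $d$ resources, and supplies proportional to $M$, the one-pass method of Huang and Zhu~\cite{HZ18} has error $\tilde O(d/(\epsilon\sqrt M))$ per agent under pure DP and $\tilde O(\sqrt d/(\epsilon\sqrt M))$ under approximate DP. Its local privacy is noted in~\cite{HZ19}. Yang \emph{et al.}~\cite{Yang} calibrate Gaussian noise to a Euclidean bound on consumption. They obtain approximate local DP with a capacity reserve proportional to $\sqrt{M\ln(dM/\beta)}$, where $\beta$ is the violation probability, and regret $\tilde O(\sqrt M/\epsilon)$ for i.i.d.\ agents. Both results assume nonnegative consumption and an action that consumes nothing, and a constrained plant need have neither.

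In this paper, we design a DMPC scheme for the disturbance-free systems of~\cite{Zhang} and prove matching lower bounds. We assume terminal sets that respect equal shares of the constraints. We also assume public bounds $s$, $\bar J$, and $E$ on a Slater margin, the associated cost, and the energy of each subsystem's load. The results go beyond earlier work in three respects. First, for any $\epsilon\in(0,1]$, the entire closed-loop communication is $\epsilon$-DP with respect to replacing one subsystem's initial state, dynamics, costs, constraints, and coupling matrices. Each subsystem originates one bit, and every state converges exponentially to the origin. Second, for large $M$, the global constraints hold forever with probability at least $1-\beta$, and the excess cost per subsystem is of order
\[
\frac{\bar J}{s}\sqrt{\frac{E\ln(\min\{E,Np\}/\beta)}{M\epsilon^2}} .
\]
This rate holds under pure DP and contains no logarithm of $M$. It stops growing with the horizon $N$ and the number $p$ of constraints once $Np\ge E$. Third, for even $M$, $E\ge1024$, and $\beta\le1/256$, the rate is optimal up to an absolute constant, even among protocols that communicate at every sampling instant. Corollary~\ref{cor:main} states the precise range of $M$.

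Unlike~\cite{Zhang}, we claim neither exact optimality nor certain satisfaction of the global constraints. Theorem~\ref{th:lower} shows that, under our adjacency, the former is impossible and the latter costs a fixed fraction of $\bar J$. Our constants are large, so the accuracy results describe scaling in large networks.

Several ingredients are borrowed. The single pass in random order is due to Agrawal and Devanur~\cite{AD} and was privatized in~\cite{HZ18}. The encoder combines the random half-space mechanism of~\cite{DJW}, public coins as in~\cite{BS}, and Krivine's sine transformation~\cite{Krivine}. The new algorithmic element is a price rule with a dead zone, analyzed through busy periods, which replaces $\ln(Np)$ by $\ln\min\{E,Np\}$. A comparable gain is known for non-private packing with sparse columns, by a different method~\cite{Kess}.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:DP} develops and analyzes the one-bit dual algorithm, and Section~\ref{sec:MPC} turns it into a controller. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

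{\bf Notations:} We write $\mathbb Z_a^b=\{a,\dots,b\}$, $\one_d$ for the all-ones vector, and $e_j$ for the $j$th unit vector. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_Q^2=x^\top Qx$. Inequalities, the positive part $(\cdot)_+$, and $\sgn(\cdot)$ act entrywise, with $\sgn(0)=1$. Relative entropy is denoted by $\KL$.

\section{Problem Formulation and Preliminaries}\label{sec:problem}
\subsection{Problem Description}
The network consists of the subsystems
\begin{equation}
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i(t)\in\mathcal X_i,\quad u_i(t)\in\mathcal U_i,\qquad i\in\mathbb Z_1^M,
\end{equation}
coupled by $\sum_i(\varPsi_{x_i}x_i(t)+\varPsi_{u_i}u_i(t))\le\one_p$. We call $y_i(t):=M(\varPsi_{x_i}x_i(t)+\varPsi_{u_i}u_i(t))$ the \emph{load} of subsystem $i$. The global constraints then read
\begin{equation}\label{eq:global}
\frac1M\sum_{i=1}^My_i(t)\le\one_p ,
\end{equation}
so a load of one is an equal share of a constraint.

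A \emph{plan} is an input sequence $\bu=(\tilde u(0),\dots,\tilde u(N-1))$. From an initial state $x$ it generates predicted states $\tilde x(0)=x,\dots,\tilde x(N)$ and the cost
\[
J_i(x,\bu):=\sum_{\ell=0}^{N-1}\big(\|\tilde x(\ell)\|_{Q_i}^2+\|\tilde u(\ell)\|_{R_i}^2\big)+\|\tilde x(N)\|_{P_i}^2 .
\]
Here $Q_i,R_i$ are positive definite, and $P_i,K_i$ are the Riccati solution and gain of the unconstrained regulator. Thus the feedback $K_i$ attains $\min_{\bu}J_i(x,\bu)=\|x\|_{P_i}^2$, and
\begin{equation}\label{eq:ARE}
\|(A_i+B_iK_i)x\|_{P_i}^2=\|x\|_{P_i}^2-\|x\|_{Q_i}^2-\|K_ix\|_{R_i}^2 .
\end{equation}
Let $\tilde{\mathcal U}_i(x)$ be the set of plans with $\tilde x(\ell)\in\mathcal X_i$ and $\tilde u(\ell)\in\mathcal U_i$ for $\ell<N$, and with $\tilde x(N)$ in a terminal set $\mathcal X_i^f$. Put $d:=Np$, and let $f_i(x,\bu)\in\mathbb R^d$ stack the predicted loads at steps $0,\dots,N-1$. We omit $x$ when $x=x_i(0)$. The benchmark is the centralized problem of~\cite{WangOng,Zhang} without tightening:
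\begin{equation}\label{eq:P}
V^*:=\min\Big\{\frac1M\sum_iJ_i(\bu_i):\ \bu_i\in\tilde{\mathcal U}_i,\ \frac1M\sum_if_i(\bu_i)\le\one_d\Big\}.
\end{equation}

The numbers $M,N,p$ and three constants $E\ge1$, $\bar J>0$, and $s\in(0,1]$ are public. Everything else about subsystem $i$, including $x_i(0)$, is its private \emph{data} $\theta_i$. An \emph{instance} is a tuple $(\theta_1,\dots,\theta_M)$ whose entries satisfy the following assumption.

\begin{assumption}\label{as:system}
The pair $(A_i,B_i)$ is controllable. The sets $\mathcal U_i$ and $\mathcal X_i^f\subseteq\mathcal X_i$ are compact polytopes with the origin in their interiors. Every $x\in\mathcal X_i^f$ satisfies
\[
K_ix\in\mathcal U_i,\qquad (A_i+B_iK_i)x\in\mathcal X_i^f,\qquad M(\varPsi_{x_i}+\varPsi_{u_i}K_i)x\le\one_p .
\]
The compact convex set $\mathcal C_i:=\{\bu\in\tilde{\mathcal U}_i:\|f_i(\bu)\|^2\le E\}$ is nonempty.
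\end{assumption}

The next assumption is needed for accuracy but not for privacy.

\begin{assumption}\label{as:slater}
There are plans $\bu_i^s\in\mathcal C_i$ with $\frac1M\sum_if_i(\bu_i^s)\le(1-s)\one_d$ and $\frac1M\sum_iJ_i(\bu_i^s)\le\bar J$. The minimizer of~\eqref{eq:P} satisfies $\bu_i^*\in\mathcal C_i$ for all $i$.
\end{assumption}

\begin{remark}
The plans $\bu_i^s$ need not be known, and $E$ need not grow with $N$. To see this, let $\|y_i\|^2\le\varpi^2(\|x_i\|_{Q_i}^2+\|u_i\|_{R_i}^2)$ for all states and inputs, so that $\|f_i\|\le\varpi\sqrt{J_i}$. The Slater plans bound the multiplier of~\eqref{eq:P} by $\|\lambda^*\|\le\bar J/s$, and $\bu_i^*$ minimizes $J_i+(\lambda^*)^\top f_i$ over $\tilde{\mathcal U}_i$. Hence
\[
J_i(\bu_i^*)-J_i(\bu_i^s)\le(\varpi\bar J/s)\big(\sqrt{J_i(\bu_i^*)}+\sqrt{J_i(\bu_i^s)}\big),
\]
and the energy requirements hold for any $E\ge\varpi^2\max_i(\sqrt{J_i(\bu_i^s)}+\varpi\bar J/s)^2$. If the loads under $K_i$ on $\mathcal X_i^f$ are at most $(1-s)\one_p$, then by~\eqref{eq:ARE} the Slater plans extend to every longer horizon at the same cost. The same $E,\bar J,s$ then serve all these horizons.
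\end{remark}

\subsection{Distributed Protocols}
A \emph{protocol} uses a public random seed $\omega_0$ and private seeds $\omega_1,\dots,\omega_M$, all independent. It produces a finite or infinite sequence of messages $o^1,o^2,\dots$, which may be spread over all sampling instants. The sender $i$ of each message is determined by $\omega_0$ and the earlier messages. The message is a measurable function of these and of $(\theta_i,\omega_i)$, and silence counts as a message. The eavesdropper observes $\mathcal O:=(\omega_0,o^1,o^2,\dots)$. The inputs of subsystem $i$ are measurable functions of $(\theta_i,\omega_i,\mathcal O)$. This model covers every communication graph, and it covers state feedback because the plants are deterministic. The closed-loop cost is
\[
J_{\rm cl}:=\frac1M\sum_{i=1}^M\sum_{t=0}^\infty\big(\|x_i(t)\|_{Q_i}^2+\|u_i(t)\|_{R_i}^2\big).
\]

\begin{definition}\label{de:accurate}
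A protocol is $(\eta,\beta)$-accurate if the following hold on every instance satisfying Assumption~\ref{as:slater}: 1) with probability at least $1-\beta$, all local and global constraints are met for all $t\ge0$; 2) with probability at least $7/8$, $J_{\rm cl}\le V^*+\eta$.
\end{definition}

\subsection{On Differential Privacy}
\begin{definition}\label{de:DP}
Two instances are adjacent if they differ only in the data of one subsystem. A protocol is $\epsilon$-DP if $\PP[\mathcal O\in\mathcal O_s]\le e^\epsilon\,\PP'[\mathcal O\in\mathcal O_s]$ for every measurable set $\mathcal O_s$ whenever $\PP$ and $\PP'$ correspond to adjacent instances.
\end{definition}

The two versions of the subsystem need not be close, and the two instances may have different optima. From now on $\epsilon\in(0,1]$ and, unless stated otherwise, $\beta\in(0,1/8]$. We set
\begin{equation}\label{eq:rho}
D:=\min\{E,d\},\qquad \rho:=\sqrt{\frac{E\ln(D/\beta)}{M\epsilon^2}} .
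\end{equation}

\section{Differentially-Private One-Bit Dual Algorithm}\label{sec:DP}
\subsection{Algorithm Description}
The subsystems act once each, in random order. Each chooses a plan in response to public prices and reports one bit about the resulting load. The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\sigma:=\frac\pi2\sqrt E\coth\frac\epsilon2,\qquad L:=\ln\frac{128D}\beta,\qquad h:=2\sigma+2\sigma^2\ln\frac{d(8+M/\sigma^2)}\beta,\\
\alpha:=40\sigma\sqrt{\frac LM}+\frac hM,\qquad c:=1-2\alpha,\qquad\gamma:=\frac1{11\sigma}\sqrt{\frac LM},\qquad\Lambda:=\frac{2\bar J}s .
\end{gathered}
\end{equation}
Since $\epsilon\le1$, we have $3\sqrt E\le\sigma\le3.4\sqrt E/\epsilon$. Also, $4\le L\le4\ln(D/\beta)$.

A vector $y\in\mathbb R^d$ with $\|y\|^2\le E$ is encoded as follows. Put $\psi_j:=\sin(y_j/\sqrt E)$, so that $\|\psi\|\le1$. Draw a public $z\sim\mathcal N(0,I_d)$, a private $z_0\sim\mathcal N(0,1)$, and a private sign $\chi$ with $\PP[\chi=1]=e^\epsilon/(1+e^\epsilon)$, all independent. The bit and its decoding are
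\begin{equation}\label{eq:bit}
b:=\chi\sgn\big(\psi^\top z+\sqrt{1-\|\psi\|^2}\,z_0\big),\qquad\hat y:=\sigma b\sgn(z).
\end{equation}

\begin{lemma}\label{le:bit}
The decoded vector satisfies $\hat y\in\{-\sigma,\sigma\}^d$ and $\EE[\hat y]=y$.
\end{lemma}
\begin{proof}
The argument of the first sign in~\eqref{eq:bit} and $z_j$ are jointly Gaussian and standard, with correlation $\psi_j$. By the classical arcsine identity, the product of their signs has mean $\frac2\pi\arcsin\psi_j$. This equals $2y_j/(\pi\sqrt E)$ because $|y_j|/\sqrt E\le1$. Multiplying by $\sigma\EE[\chi]=\sigma\tanh(\epsilon/2)$ gives $y_j$.
\end{proof}

Let $\phi(a):=e^a-1-a$. Algorithm~\ref{al:dual} keeps a public vector $S^k$ of accumulated overloads, which is a cumulative-sum statistic in the sense of Page~\cite{Page}. Prices are computed from it by
\begin{equation}\label{eq:price}
a_j^k:=\gamma(S_j^k-h)_+,\qquad W^k:=D+\sum_{j=1}^d\phi(a_j^k),\qquad\lambda_j^{k+1}:=\Lambda\,\frac{e^{a_j^k}-1}{W^k}.
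\end{equation}
A constraint has price zero until its statistic exceeds $h$. Noise alone is unlikely to cause this, and the energy bound limits how often true loads can.

\begin{algorithm}[!ht]
\caption{One-bit Differentially-private Dual Algorithm}\label{al:dual}
Set $S^0=0\in\mathbb R^d$\;
\For{$k=1,\dots,M$}{
Using the public seed, draw $i_k$ uniformly from the subsystems not yet chosen\;
Subsystem $i=i_k$ computes $\lambda^k$ by~\eqref{eq:price} and stores $\hat\bu_i=\argmin_{\bu\in\mathcal C_i}\{J_i(\bu)+(\lambda^k)^\top f_i(\bu)\}$\;
It encodes $y^k:=f_i(\hat\bu_i)$ by~\eqref{eq:bit} with fresh randomness and broadcasts the bit $b^k$\;
Every subsystem decodes $\hat y^k$ and sets $S^k=(S^{k-1}+\hat y^k-c\one_d)_+$\;
}
\end{algorithm}

\begin{remark}
Each subsystem solves one convex quadratically constrained program. On any strongly connected graph, the bits can be broadcast by relaying. Each directed link then carries at most $M$ bits, and the relayed copies reveal nothing further. The $M$ rounds are sequential and take place before the first input is applied.
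\end{remark}

\subsection{Accuracy Analysis}
Throughout this subsection, fix an instance and assume $\alpha\le s/4$. Then $1/2\le c\le1$ and $L\le M$, so $2\gamma\sigma\le1/2$. We use the elementary facts
\begin{equation}\label{eq:phi}
0\le\phi(a_+)\le\phi(a),\qquad e^a\le2(1+\phi(a))\quad(a\in\mathbb R),\qquad a^2\le2\phi(a)\quad(a\ge0).
\end{equation}
Let $\mathcal F^k$ be generated by $i_k$ and all random draws of rounds $1,\dots,k-1$. Then $y^k$ is $\mathcal F^k$-measurable. By Lemma~\ref{le:bit} and Hoeffding's lemma, the noise $\zeta^k:=\hat y^k-y^k$ satisfies
\begin{equation}\label{eq:subg}
\EE[\zeta_j^k\mid\mathcal F^k]=0,\qquad\EE[e^{\tau\zeta_j^k}\mid\mathcal F^k]\le e^{\tau^2\sigma^2/2}\quad(\tau\in\mathbb R).
\end{equation}

For the analysis only, define the queues $G_j^0:=0$ and $G_j^k:=(G_j^{k-1}+y_j^k-\frac14)_+$. Call a pair $(j,k)$ \emph{busy} if $G_j^k>0$. A \emph{busy period} of $j$ is a maximal run of consecutive busy rounds. Over a busy period of length $r$, the loads $y_j^k$ sum to more than $r/4$. By the Cauchy--Schwarz inequality, their squares sum to more than $r/16$. Since $\sum_k\|y^k\|^2\le ME$ and there are $Md$ pairs in total,
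\begin{equation}\label{eq:busy}
\#\{\text{busy pairs}\}\le16MD .
\end{equation}

\begin{lemma}\label{le:noise}
With probability at least $1-\beta/2$, the following both hold: 1) every pair $(j,k)$ with $S_j^k>h-2\sigma$ is busy; 2) $\sum_{k=1}^M(y_j^k-c)\le S_j^M+9\sigma\sqrt{ML}$ for every $j$.
\end{lemma}
\begin{proof}
We show that each statement fails with probability at most $\beta/4$.

For the first, let $Z_j^0:=0$ and $Z_j^k:=(Z_j^{k-1}+\zeta_j^k-\frac14)_+$. As $c\ge1/2$, induction gives $S_j^k\le G_j^k+Z_j^k$. It therefore suffices that $Z_j^k\le h-2\sigma$ for all $j,k$. Take $\tau=1/(2\sigma^2)$, for which~\eqref{eq:subg} gives $\EE[e^{\tau(\zeta_j^k-1/4)}\mid\mathcal F^k]\le1$. By~\eqref{eq:phi},
\[
\EE[\phi(\tau Z_j^k)\mid\mathcal F^k]\le\EE\big[\phi\big(\tau(Z_j^{k-1}+\zeta_j^k-\tfrac14)\big)\mid\mathcal F^k\big]\le\phi(\tau Z_j^{k-1})+\tau/4 .
\]
Thus $1+\phi(\tau Z_j^k)+\tau(M-k)/4$ is a supermartingale, and it dominates $\frac12e^{\tau Z_j^k}$. The maximal inequality for nonnegative supermartingales yields
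\[
\PP\big[\max_kZ_j^k>h-2\sigma\big]\le2\Big(1+\frac M{8\sigma^2}\Big)e^{-\tau(h-2\sigma)}=\frac\beta{4d}.
\]
A union bound over $j$ finishes this part.

For the second statement, define the \emph{age} of a busy pair as its position in its busy period, starting from one. The age of $(j,k)$ is $\mathcal F^k$-measurable. For $r\in\{1,2,4,\dots\}$ with $r\le M$, put $L_r:=L+2\ln(M/r)$. Call $(j,k)$ \emph{$r$-bad} if it has age $r$ and
\[
-\sum_{l=k}^{k'}\zeta_j^l>\sigma\sqrt{2rL_r}\quad\text{for some }k'\text{ with }k\le k'\le\min\{M,k+r-1\}.
\]
Given $\mathcal F^k$, the displayed event has probability at most $e^{-L_r}$, by~\eqref{eq:subg} and the maximal Azuma--Hoeffding inequality. Distinct pairs of age $r$ lie in distinct busy periods of length at least $r$, so by~\eqref{eq:busy} there are at most $16MD/r$ of them. The expected number of $r$-bad pairs is therefore at most $(16MD/r)e^{-L_r}=\beta r/(8M)$. Summing over $r$, a bad pair exists with probability at most $\beta/4$.

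Suppose that there is none. Fix $j$, and let $l\in\mathbb Z_0^M$ be the last index with $G_j^l=0$. The two recursions give
\[
\sum_{k\le l}(y_j^k-c)\le\sum_{k\le l}(y_j^k-\tfrac14)\le G_j^l=0,\qquad\sum_{k>l}(\hat y_j^k-c)\le S_j^M .
\]
Hence $\sum_k(y_j^k-c)\le S_j^M-\sum_{k>l}\zeta_j^k$. The rounds $k>l$ have ages $1,\dots,M-l$, and we group them by the age ranges $\mathbb Z_r^{2r-1}$. Because $L\ge4$ and $2\ln t\le4(\sqrt t-1)$, we have $L_r\le L\sqrt{M/r}$. Consequently,
\[
-\sum_{k>l}\zeta_j^k\le\sum_r\sigma\sqrt{2rL_r}\le\sigma\sqrt{2ML}\sum_r\Big(\frac rM\Big)^{1/4}\le\frac{\sigma\sqrt{2ML}}{1-2^{-1/4}}\le9\sigma\sqrt{ML}.\qedhere
\]
\end{proof}

The next lemma bounds the largest overload by the priced overload.

\begin{lemma}\label{le:regret}
The prices always satisfy $\lambda^k\ge0$ and $\|\lambda^k\|\le2\Lambda$. With probability at least $1-3\beta/4$,
\[
\max_j\Big(\sum_{k=1}^M(y_j^k-c)\Big)_+\le\frac1\Lambda\sum_{k=1}^M(\lambda^k)^\top(y^k-c\one_d)+h+31\sigma\sqrt{ML}.
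\]
\end{lemma}
\begin{proof}
Let $\Phi:=\sum_j\phi(a_j^k)$. Since $e^a-1=a+\phi(a)$, \eqref{eq:phi} shows that the nonnegative vector $(e^{a_j^k}-1)_j$ has norm at most $\sqrt{2\Phi}+\Phi\le2(1+\Phi)\le2W^k$. This proves the first claim.

Put $F(S):=\phi(\gamma(S-h)_+)$. This function is continuously differentiable and vanishes on $(-\infty,h]$, and $F''(S)=\gamma^2e^{\gamma(S-h)}$ for $S>h$. Write $S=S_j^{k-1}$ and $\xi=\hat y_j^k-c$. Then $|\xi|\le2\sigma$ and $F(S_j^k)=F(S+\xi)$. If $S\le h-2\sigma$, then $F(S+\xi)=F(S)=F'(S)=0$. Otherwise, by~\eqref{eq:phi}, $F''\le2\gamma^2e^{2\gamma\sigma}(1+F(S))$ between $S$ and $S+\xi$. As $4e^{1/2}<7$, Taylor's formula gives
\[
F(S+\xi)\le F(S)+F'(S)\xi+7\gamma^2\sigma^2(1+F(S)).
\]
Note that $F'(S)=\gamma W^{k-1}\lambda_j^k/\Lambda$. Let $H^k:=\#\{j:S_j^{k-1}>h-2\sigma\}$. Summing over $j$ and using $W^{k-1}\ge D$, we obtain
\[
\EE[W^k\mid\mathcal F^k]\le W^{k-1}(1+X^k)\le W^{k-1}e^{X^k},\qquad X^k:=\frac\gamma\Lambda(\lambda^k)^\top(y^k-c\one_d)+7\gamma^2\sigma^2\Big(1+\frac{H^k}D\Big).
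\]
Each $X^k$ is $\mathcal F^k$-measurable, so $\EE[W^Me^{-\sum_kX^k}]\le W^0=D$. By Markov's inequality, $W^M\le(4D/\beta)e^{\sum_kX^k}$ with probability at least $1-\beta/4$.

Assume this event and that of Lemma~\ref{le:noise}. Then $\sum_kH^k\le16MD$ by~\eqref{eq:busy}. Since $e^{a_j^M}\le2W^M$ by~\eqref{eq:phi}, every $j$ satisfies
\[
S_j^M\le h+\frac L\gamma+119\gamma\sigma^2M+\frac1\Lambda\sum_k(\lambda^k)^\top(y^k-c\one_d).
\]
The choice of $\gamma$ makes each of the two middle terms at most $11\sigma\sqrt{ML}$. The result follows from the second statement of Lemma~\ref{le:noise}, whose right-hand side is nonnegative.
\end{proof}

To exploit the random order, we need a dimension-free concentration inequality.

\begin{lemma}[Theorem 3.5, \cite{Pinelis}]\label{le:pinelis}
Let $Y$ be the final value of a martingale in $\mathbb R^d$ that starts at zero. Suppose that its increments are bounded in norm by constants whose squares sum to at most $B^2$. Then $\PP[\|Y\|\ge t]\le2e^{-t^2/(2B^2)}$ for all $t\ge0$.
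\end{lemma}

\begin{lemma}\label{le:order}
Let $w_1,\dots,w_M\in\mathbb R^d$ be deterministic vectors with $\|w_i\|^2\le E$ and mean $\bar w$. With probability at least $1-\beta/4$,
\[
\sum_{k=1}^M(\lambda^k)^\top(w_{i_k}-\bar w)\le9\Lambda\sigma\sqrt{ML}.
\]
\end{lemma}
\begin{proof}
Let $m^k$ be the mean of $w_i$ over the $n_k:=M-k+1$ subsystems not chosen before round $k$. Given the earlier rounds, $\lambda^k$ is fixed, $w_{i_k}$ has mean $m^k$, and $|(\lambda^k)^\top w_{i_k}|\le2\Lambda\sqrt E$. By the Azuma--Hoeffding inequality, with probability at least $1-\beta/8$,
\begin{equation}\label{eq:azuma}
\sum_k(\lambda^k)^\top(w_{i_k}-m^k)\le2\Lambda\sqrt{2EML}.
\end{equation}

The sequence $m^k$ is a martingale with $m^1=\bar w$ and increments $m^{k+1}-m^k=(m^k-w_{i_k})/(M-k)$. These have norm at most $2\sqrt E/(M-k)$. Lemma~\ref{le:pinelis} thus applies to $m^k-\bar w$ with $B^2=8E/n_k\ge4E\sum_{l\ge n_k}l^{-2}$. Hence $T_k:=n_k\|m^k-\bar w\|^2/(32E)$ satisfies $\PP[T_k\ge t]\le2e^{-2t}$, which implies $\EE[e^{T_k}]\le3$.

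Let $\Omega:=\sum_kn_k^{-1/2}\le2\sqrt M$ and $\bar T:=\Omega^{-1}\sum_kn_k^{-1/2}T_k$. By convexity $\EE[e^{\bar T}]\le3$, so $\bar T\le L$ with probability at least $1-\beta/8$. On this event, concavity of the square root gives
\[
\sum_k(\lambda^k)^\top(m^k-\bar w)\le2\Lambda\sqrt{32E}\sum_kn_k^{-1/2}\sqrt{T_k}\le2\Lambda\Omega\sqrt{32E\bar T}\le16\Lambda\sqrt{2EML}.
\]
Adding~\eqref{eq:azuma} and using $18\sqrt{2E}\le9\sigma$ completes the proof.
\end{proof}

\begin{theorem}\label{th:accuracy}
Let Assumptions~\ref{as:system} and~\ref{as:slater} hold, and let $\alpha\le s/4$. With probability at least $1-\beta$, the plans of Algorithm~\ref{al:dual} satisfy
\[
\frac1M\sum_if_i(\hat\bu_i)\le\one_d\qquad\text{and}\qquad\frac1M\sum_iJ_i(\hat\bu_i)\le V^*+\frac{4\bar J\alpha}s .
\]
\end{theorem}
\begin{proof}
Denote the two left-hand sides by $\bar y$ and $\hat V$. Define the comparison plans $\bu_i^c:=(1-\frac{2\alpha}s)\bu_i^*+\frac{2\alpha}s\bu_i^s\in\mathcal C_i$, and let $w_i:=f_i(\bu_i^c)$. As $f_i$ is affine and $J_i$ is convex and nonnegative, $\bar w\le c\one_d$ and $\frac1M\sum_iJ_i(\bu_i^c)\le V^*+\Lambda\alpha$. The choice of $\hat\bu_{i_k}$ ensures that
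\[
J_{i_k}(\hat\bu_{i_k})+(\lambda^k)^\top y^k\le J_{i_k}(\bu^c_{i_k})+(\lambda^k)^\top w_{i_k}.
\]
Summing over $k$ and using $\lambda^k\ge0$, we get
\[
\sum_k(\lambda^k)^\top(y^k-c\one_d)\le M(V^*+\Lambda\alpha-\hat V)+\sum_k(\lambda^k)^\top(w_{i_k}-\bar w).
\]
Since $h+40\sigma\sqrt{ML}=M\alpha$, Lemmas~\ref{le:regret} and~\ref{le:order} show that, with probability at least $1-\beta$,
\begin{equation}\label{eq:penalty}
\hat V+\Lambda\max_j(\bar y_j-c)_+\le V^*+2\Lambda\alpha .
\end{equation}
This gives the cost bound.

Suppose that~\eqref{eq:penalty} holds and $\nu:=\max_j\bar y_j-1>0$. Since $c=1-2\alpha$, it follows that $\hat V\le V^*-\Lambda\nu$. On the other hand, the plans $(s\hat\bu_i+\nu\bu_i^s)/(s+\nu)$ are feasible for~\eqref{eq:P}. Therefore $V^*\le\hat V+\nu\bar J/s=\hat V+\Lambda\nu/2$, a contradiction.
\end{proof}

\begin{remark}\label{re:order}
Suppose that $\rho\le1/7$, so that $\sigma\sqrt{L/M}\le6.8\rho\le1$. Using $\ln(1+t)\le\sqrt t$ in~\eqref{eq:par}, we find
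\[
\frac hM\le\frac{2\sigma}M+\frac{2\sigma^2(L+\ln d)}M+\frac\sigma{\sqrt{2M}}\le4\sigma\sqrt{\frac LM}+\frac{2\sigma^2\ln d}M,
\qquad\text{so}\qquad
\alpha\le300\rho+\frac{24E\ln(Np)}{M\epsilon^2}.
\]
In particular, $\alpha\le324\rho$ if also $M\epsilon^2\ge E\ln^2(Np)$.
\end{remark}

\subsection{Privacy Analysis}
\begin{theorem}\label{th:privacy}
Under Assumption~\ref{as:system}, Algorithm~\ref{al:dual} is $\epsilon$-DP. For instances that differ in subsystem $i$, the inequality of Definition~\ref{de:DP} remains true when the observer also receives the data and private seeds of all other subsystems.
\end{theorem}
\begin{proof}
Condition on the public seed and on the seeds of all subsystems other than $i$. The bits sent before the round of $i$ do not depend on $\theta_i$. Those sent afterwards depend on $(\theta_i,\omega_i)$ only through the bit $b$ of subsystem $i$. The observation is thus a function of $b$, and this function is the same for both instances. Because of the independent sign $\chi$ in~\eqref{eq:bit}, each value of $b$ has probability between $1/(1+e^\epsilon)$ and $e^\epsilon/(1+e^\epsilon)$ under either instance. The conditional probabilities of any event therefore differ by a factor of at most $e^\epsilon$. Integrating over the seeds proves the claim.
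\end{proof}

\section{Implementation of Privacy-Preserving DMPC}\label{sec:MPC}
\subsection{Algorithm Implementation}
Each subsystem turns its plan into a private quota. For $t<N$, let $q_i(t)\in\mathbb R^p$ be the load at step $t$ in $f_i(\hat\bu_i)$. For $t\ge N$, let $q_i(t):=\one_p$. The local problem at time $t$ is
\begin{equation}\label{eq:local}
V_i(t):=\min\big\{J_i(x_i(t),\bu):\ \bu\in\tilde{\mathcal U}_i(x_i(t)),\ f_i(x_i(t),\bu)\le(q_i(t),\dots,q_i(t+N-1))\big\}.
\end{equation}
Algorithm~\ref{al:mpc} gives the resulting controller. It has no feasibility test and sends nothing after time zero.

\begin{algorithm}[!ht]
\caption{One-bit Privacy-preserving DMPC}\label{al:mpc}
At $t=0$, run Algorithm~\ref{al:dual} and form the quotas $q_i(\cdot)$\;
At every $t\ge0$, each subsystem measures $x_i(t)$, solves~\eqref{eq:local}, and applies the first input of the minimizer\;
\end{algorithm}

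\subsection{Feasibility and Stability}
\begin{theorem}\label{th:mpc}
Under Assumption~\ref{as:system}, Algorithm~\ref{al:mpc} has the following properties.
\begin{enumerate}
\item It is $\epsilon$-DP over the infinite closed loop. The guarantee for subsystem $i$ persists if the observer also sees the trajectories of all other subsystems.
\item For every realization of the seeds, problem~\eqref{eq:local} is feasible at all times and the local constraints hold.
\item There are constants $C_i\ge0$ and $\mu_i\in(0,1)$, depending on $\theta_i$ but not on the seeds, such that $\|x_i(t)\|_{Q_i}^2\le C_i\mu_i^{(t-N)_+}$ for all $t\ge0$.
\item If Assumption~\ref{as:slater} holds and $\alpha\le s/4$, then with probability at least $1-\beta$, the constraints~\eqref{eq:global} hold for all $t\ge0$ and $J_{\rm cl}\le V^*+4\bar J\alpha/s$.
\end{enumerate}
\end{theorem}
\begin{proof}
The trajectory of each subsystem is a function of its own data and of the observation of Algorithm~\ref{al:dual}. The first statement thus follows from Theorem~\ref{th:privacy}.

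For the second we use the standard shifting argument~\cite{Mayne}. The plan $\hat\bu_i$ is feasible at $t=0$. Given the minimizer at time $t$, drop its first input and append $K_i\tilde x(N)$. By Assumption~\ref{as:system}, the new plan lies in $\tilde{\mathcal U}_i(x_i(t+1))$. Its first $N-1$ loads meet the same quotas as before, and its last load is at most $\one_p=q_i(t+N)$. So it is feasible at time $t+1$, and~\eqref{eq:ARE} gives
\begin{equation}\label{eq:decrease}
V_i(t+1)\le V_i(t)-\|x_i(t)\|_{Q_i}^2-\|u_i(t)\|_{R_i}^2 .
\end{equation}

For the third, put $C_i:=\max_{\bu\in\mathcal C_i}J_i(\bu)$. Then $\|x_i(t)\|_{Q_i}^2\le V_i(t)\le V_i(0)\le C_i$. Choose $r_i>0$ with $\{x:\|x\|_{Q_i}^2\le r_i\}\subseteq\mathcal X_i^f$, and choose $\Gamma_i\ge\max\{2,C_i/r_i\}$ such that $\Gamma_iQ_i-P_i$ is positive semi-definite. Let $t\ge N$. If $x_i(t)\in\mathcal X_i^f$, the feedback $K_i$ is feasible for~\eqref{eq:local}, so $V_i(t)\le\|x_i(t)\|_{P_i}^2$. Otherwise $\|x_i(t)\|_{Q_i}^2>r_i$. In both cases $V_i(t)\le\Gamma_i\|x_i(t)\|_{Q_i}^2$. By~\eqref{eq:decrease}, $V_i(t+1)\le\mu_iV_i(t)$ with $\mu_i:=1-1/\Gamma_i$.

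Finally, $y_i(t)\le q_i(t)$ for all $t$. On the event of Theorem~\ref{th:accuracy}, the quotas average to at most $\one_p$ at every time, which gives~\eqref{eq:global}. Summing~\eqref{eq:decrease} over $t$ gives $J_{\rm cl}\le\frac1M\sum_iV_i(0)\le\frac1M\sum_iJ_i(\hat\bu_i)$, and the cost bound follows.
\end{proof}

\begin{remark}
The value $V^*$ equals the optimal constrained infinite-horizon cost whenever the infinite-horizon optimal trajectory lies in the terminal sets at time $N$. Indeed, appending the feedbacks $K_i$ extends any solution of~\eqref{eq:P} at equal cost, and no continuation from a state $x$ costs less than $\|x\|_{P_i}^2$. By Remark~\ref{re:order}, for fixed $E,\bar J,s$, taking $N$ this large affects the bound only through a term of order $\ln(Np)/M$ once $Np\ge E$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
We now show that further communication cannot improve the order of Theorem~\ref{th:mpc}. The first step is a contraction inequality. It goes back to~\cite{DJW}, and versions for fully interactive protocols appear in~\cite{DR,JMNR}. We include a proof that covers infinite observations.

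\begin{lemma}\label{le:KL}
Consider an $\epsilon$-DP protocol. Let $\mu,\mu'$ be distributions on a finite set $\Theta$ of data satisfying Assumption~\ref{as:system}, at total variation distance at most $\delta\le1/4$. Let subsystems $1,\dots,n$ draw their data independently from $\mu$, and let the others have fixed data. Denote by $\PP_\mu$ the joint law of the inputs of the latter subsystems. Then $\KL(\PP_\mu\|\PP_{\mu'})\le3n\delta^2\epsilon^2$.
\end{lemma}
\begin{proof}
As a reference law $\bar\PP$, draw $\theta_1,\dots,\theta_n$ independently and uniformly from $\Theta$. The pairs $(\theta_i,\omega_i)$, $i\in\mathbb Z_1^M$, are independent given $\omega_0$. Given the past observation, each new message is a function of a single pair, so conditioning on it preserves independence. By martingale convergence, the pairs are independent given $\mathcal O$.

Let $Y$ consist of $\mathcal O$ and the seeds of subsystems $n+1,\dots,M$. It determines their inputs. Put $\pi_i(\theta):=|\Theta|\,\bar\PP[\theta_i=\theta\mid\mathcal O]$. By conditional independence and Bayes' rule, the law of $Y$ for given data has density $\prod_{i\le n}\pi_i(\theta_i)$ with respect to its reference law. This density depends only on $\mathcal O$. By Definition~\ref{de:DP}, it almost surely changes by a factor of at most $e^\epsilon$ when one $\theta_i$ changes. Summing over the other data gives $\pi_i(\theta)\le e^\epsilon\pi_i(\theta')$ for all $\theta,\theta'$. In particular, $\pi_i>0$.

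Under $\mu$, the density of $Y$ is $\prod_i\langle\mu,\pi_i\rangle$, where $\langle\mu,\pi_i\rangle:=\sum_\theta\mu(\theta)\pi_i(\theta)$. Let $t_i:=\langle\mu',\pi_i\rangle/\langle\mu,\pi_i\rangle-1$. Then $|t_i|\le\delta(e^\epsilon-1)\le1/2$. Moreover $\EE_\mu[t_i]=0$, because multiplying the density by $1+t_i$ gives the density obtained when only subsystem $i$ switches to $\mu'$. Since $-\ln(1+t)\le-t+t^2$ for $t\ge-1/2$, the relative entropy between the two laws of $Y$ is
\[
-\sum_{i\le n}\EE_\mu[\ln(1+t_i)]\le n\delta^2(e^\epsilon-1)^2\le3n\delta^2\epsilon^2 .
\]
The data processing inequality completes the proof.
\end{proof}

We will also use the following consequence of data processing. For every event $\mathcal A$,
\begin{equation}\label{eq:fano}
\KL(\PP\|\PP')\ge\PP[\mathcal A]\ln\frac1{\PP'[\mathcal A]}-\ln2 .
\end{equation}

\begin{theorem}\label{th:lower}
Let $M$ be even, $E\ge1024$, and $\epsilon\in(0,1]$. Suppose that an $\epsilon$-DP protocol is $(\eta,\beta)$-accurate with $0\le\beta\le1/256$.
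\begin{enumerate}
\item If $\beta>0$ and $\rho\le s/2$, then $\eta\ge\bar J\rho/(2500s)$.
\item If $\beta=0$ and $M\epsilon^2s^2\ge4E\ln(256D)$, then $\eta\ge\bar J/5000$.
\item If $\eta\le\bar J$ and $M\ge E$, then $M\epsilon^2\ge\frac E{192}\ln\frac{Np}{768}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.} We use $n:=M/2$ \emph{sources} with private, inflexible loads and $n$ \emph{compensators} with fixed data. A similar division into two groups appears in~\cite{HZ18}.

A source has a profile $w=(w(0),\dots,w(N-1))\in\mathbb R^d$ with $4\|w\|^2\le E$. Its state consists of $N$ blocks in $\mathbb R^p$ and starts at $w$. At each step the blocks move forward by one place, and the input enters the last block. The load is twice the first block, so it equals $2w(t)$ for $t<N$, whatever the inputs. Both weight matrices are $4\bar J/(NE)$ times the identity. Inputs only add cost, so $K_i=0$. The zero input reaches the origin at time $N$ and costs at most $\bar J$. Let $\mathcal X_i$ and $\mathcal U_i$ be centered cubes of half-width $\sqrt E$, and let $\mathcal X_i^f$ be the centered cube of half-width $1/2$.

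A compensator has dynamics $x(t+1)=u(t)\in\mathbb R^p$, initial state zero, load $-2u(t)$, and $Q_i=R_i=rI_p$, where $r>0$ is chosen below. Then $K_i=0$ and $P_i=Q_i$. Its three constraint sets are centered cubes of half-width $\sqrt E$. If $v\in\mathbb R^d$ lists its first $N$ inputs, its planned cost is $2r\|v\|^2$ and its closed-loop cost is at least this. Both types satisfy Assumption~\ref{as:system}.

Let $\bar w$ and $\bar v$ be the averages over the two groups. For $t<N$, the constraints~\eqref{eq:global} amount to $\bar v\ge\bar w-\one_d$. Put
\[
g:=(\bar w-\one_d)_+,\qquad g^s:=(\bar w-(1-s)\one_d)_+\ge g .
\]
In the solution of~\eqref{eq:P}, the sources use zero inputs and every compensator uses $g$. Replacing $g$ by $g^s$ gives plans with margin $s$. The sources contribute at most $\bar J/2$ to the average cost, so Assumption~\ref{as:slater} holds whenever
\begin{equation}\label{eq:promise}
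4\|g^s\|^2\le E,\qquad r\|g^s\|^2\le\bar J/2 .
\end{equation}
By convexity, every closed-loop trajectory satisfies
\begin{equation}\label{eq:excess}
J_{\rm cl}-V^*\ge r(\|\bar v\|^2-\|g\|^2).
\end{equation}

\emph{First statement.} Set
\[
\kappa:=\min\{d,\lfloor\sqrt E/8\rfloor\},\qquad\delta:=\frac13\sqrt{\frac{\ln(\kappa/\beta)}{M\epsilon^2}},\qquad\Delta:=\frac{\sqrt E}4\delta,\qquad r:=\frac{\bar J}{18\kappa s^2}.
\]
We have $\sqrt D/16\le\kappa\le D$. With $\beta\le1/256$, this gives $\sqrt{D/\beta}\le\kappa/\beta\le D/\beta$. Hence $\rho/17\le\Delta\le\rho/12\le s/2$ and $\delta\le1/(6\sqrt E)\le1/192$. In particular, $\kappa\delta<1$. It suffices to refute the hypothesis $\eta\le\bar J\Delta/(144s)$, because $144\cdot17<2500$.

Let $w^0:=(1+s)\sum_{j\le\kappa}e_j$. For $T\subseteq\mathbb Z_1^\kappa$, let each source independently take the profile $w^0+\frac{\sqrt E}4e_j$ with probability $\delta$ for each $j\in T$, and $w^0$ otherwise. These profiles have norm at most $2\sqrt\kappa+\sqrt E/4\le\sqrt E/2$. Write $\PP_T$ for the resulting probabilities.

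Call the draw \emph{typical} if, for each $j\in T$, the fraction of sources with the extra load at $j$ lies in $[\delta/2,2\delta]$. Since $n\delta=\ln(\kappa/\beta)/(18\epsilon^2\delta)\ge10\ln(\kappa/\beta)$, Chernoff's bounds show that the draw is atypical with probability at most $2\kappa e^{-n\delta/8}\le\beta$. For a typical draw,
\[
g_j\in[s+\Delta/2,\,s+2\Delta]\ \ (j\in T),\qquad g_j=s\ \ (j\le\kappa,\ j\notin T),\qquad g_j=g_j^s=0\ \ (j>\kappa).
\]
Thus $\|g^s\|^2\le9\kappa s^2$, and~\eqref{eq:promise} holds.

Consider the random set $\mathcal H:=\{j\le\kappa:\bar v_j<s+\Delta/2\}$. If the draw is typical and the constraints are met, then $\mathcal H\cap T=\emptyset$. Therefore
\begin{equation}\label{eq:miss}
\PP_T[\mathcal H\cap T\ne\emptyset]\le2\beta .
\end{equation}
In the same situation, $\bar v_j^2-g_j^2$ is nonnegative for every $j$, and it is at least $s\Delta$ for every $j\le\kappa$ outside $T\cup\mathcal H$. If also $J_{\rm cl}\le V^*+\eta$, then by~\eqref{eq:excess} there are at most $\eta/(rs\Delta)\le\kappa/8$ such indices.

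For $j\in\mathbb Z_1^\kappa\setminus T$, let $\mathcal A_{T,j}$ be the event $\mathcal H\cap(T\cup\{j\})=\{j\}$. The preceding paragraph shows that
\[
\sum_{j\notin T}\PP_T[\mathcal A_{T,j}]\ge\big(\tfrac78-2\beta\big)(\kappa-|T|)-\tfrac\kappa8 .
\]
There are $\kappa2^{\kappa-1}$ pairs $(T,j)$ with $j\notin T$, and the average of $\PP_T[\mathcal A_{T,j}]$ over them is at least $\frac78-2\beta-\frac14\ge\frac12$. On the other hand, for a fixed set $T'$, the events $\mathcal H\cap T'=\{j\}$ with $j\in T'$ are disjoint. By~\eqref{eq:miss}, their probabilities under $\PP_{T'}$ sum to at most $2\beta$. So the average of $\PP_{T\cup\{j\}}[\mathcal A_{T,j}]$ is at most $4\beta/\kappa$. (Counting of this kind is used for bandit subset selection in~\cite{Kalyan}.)

Apply~\eqref{eq:fano} to the two joint laws of $(T,j,\bar v)$ in which $(T,j)$ is uniform and $\bar v$ is drawn under $\PP_T$ or under $\PP_{T\cup\{j\}}$. Their relative entropy is the average of the conditional ones, each of which is bounded by Lemma~\ref{le:KL}. We obtain
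\[
\frac16\ln\frac\kappa\beta=3n\delta^2\epsilon^2\ge\frac12\ln\frac\kappa{4\beta}-\ln2\ge\frac14\ln\frac\kappa\beta,
\]
where the last step uses $\kappa/\beta\ge256$. This is a contradiction.

\emph{Second statement.} The protocol is $(\eta,\beta')$-accurate for every $\beta'>0$. By the hypothesis, some $\beta'\le1/256$ makes the quantity in~\eqref{eq:rho} equal to $s/2$. Apply the first statement with this $\beta'$.

\emph{Third statement.} Now take $r:=\bar J/128$ and $\delta:=8/\sqrt E\le1/4$. Under $\PP_0$, all profiles are zero. Under $\PP_j$, $j\in\mathbb Z_1^d$, each profile is independently $\frac{\sqrt E}2e_j$ with probability $\delta$ and zero otherwise. As $M\ge E$, we have $n\delta\ge128$. So under $\PP_j$, $\bar w_j\in[2,8]$ except with probability at most $2e^{-16}$. In that case $\|g\|^2\le\|g^s\|^2\le64$, and~\eqref{eq:promise} holds.

By accuracy and~\eqref{eq:excess}, the event $\mathcal A_j:=\{\bar v_j\ge1,\ \|\bar v\|^2\le192\}$ has $\PP_j[\mathcal A_j]\ge1/2$. At most $192$ of these events can occur together, so $\PP_0[\mathcal A_j]\le192/d$ for some $j$. For this $j$, Lemma~\ref{le:KL} and~\eqref{eq:fano} give
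\[
\frac{96M\epsilon^2}E=3n\delta^2\epsilon^2\ge\frac12\ln\frac d{192}-\ln2=\frac12\ln\frac d{768}.\qedhere
\]
\end{proof}

Together with Theorem~\ref{th:mpc}, this determines the cost of privacy in large networks.

\begin{corollary}\label{cor:main}
Let $M$ be even, $E\ge1024$, $\epsilon\in(0,1]$, and $\beta\in(0,1/256]$. Suppose that $\rho\le s/1300$ and $M\epsilon^2\ge E\ln^2(Np)$. Let $\eta^*$ be the infimum of those $\eta$ for which an $\epsilon$-DP and $(\eta,\beta)$-accurate protocol exists. Then
\[
\frac1{2500}\,\frac{\bar J\rho}s\le\eta^*\le1300\,\frac{\bar J\rho}s,\qquad\rho=\sqrt{\frac{E\ln(\min\{E,Np\}/\beta)}{M\epsilon^2}},
\]
and Algorithm~\ref{al:mpc} achieves the upper bound.
\end{corollary}
\begin{proof}
Remark~\ref{re:order} gives $\alpha\le324\rho\le s/4$. The upper bound follows from Theorem~\ref{th:mpc} and the lower bound from Theorem~\ref{th:lower}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
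We gave a DMPC scheme for disturbance-free linear systems with global constraints that protects all data of each subsystem over the infinite closed loop, using one bit per subsystem. Given public bounds on the Slater margin, the cost, and the load energy, its excess cost is minimax optimal up to an absolute constant in the range of Corollary~\ref{cor:main}. Some growth of the network with the horizon is necessary, but the threshold is not settled: Theorem~\ref{th:lower} requires $M\epsilon^2$ of order $E\ln(Np)$, whereas the optimal rate is proved from $E\ln^2(Np)$ on. Closing this window, reducing the constants and the number of sequential rounds, and treating persistent disturbances remain open.

\begin{thebibliography}{99}
\bibitem{Mayne} D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol. 36, 2000.
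\bibitem{WangOng} Z. Wang and C. J. Ong, ``Distributed model predictive control of linear discrete-time systems with local and global constraints,'' \emph{Automatica}, vol. 81, 2017.
\bibitem{Zhang} K. Zhang, Y. Wang, Z. Song, and Z. Li, ``Differentially-private distributed model predictive control of linear discrete-time systems with global constraints,'' arXiv:2405.18690, 2024.
\bibitem{Han} S. Han, U. Topcu, and G. J. Pappas, ``Differentially private distributed constrained optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{Wu} W. Wu, S. Zhu, S. Liu, and X. Guan, ``Differentially private distributed mismatch tracking algorithm for constraint-coupled resource allocation problems,'' arXiv:2204.07330, 2022.
\bibitem{Huo} W. Huo, X. Chen, L. Huang, K. H. Johansson, and L. Shi, ``Differentially private dual gradient tracking for distributed resource allocation,'' arXiv:2403.18275, 2024.
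\bibitem{Ma} Y. Ma, S. K. Spurgeon, T. Li, and B. Chen, ``Can inherent communication noise guarantee privacy in distributed cooperative control?'' arXiv:2601.07997, 2026.
\bibitem{Hsu} J. Hsu, Z. Huang, A. Roth, and Z. S. Wu, ``Jointly private convex programming,'' in \emph{Proc. SODA}, 2016.
\bibitem{HZ18} Z. Huang and X. Zhu, ``Near optimal jointly private packing algorithms via dual multiplicative weight update,'' in \emph{Proc. SODA}, 2018.
\bibitem{HZ19} Z. Huang and X. Zhu, ``Scalable and jointly differentially private packing,'' in \emph{Proc. ICALP}, 2019.
\bibitem{Yang} J. Yang, X. Zhou, M. Mushsharat, and S. Ren, ``Online allocation with differential privacy,'' arXiv:2611.17554, 2026.
\bibitem{AD} S. Agrawal and N. R. Devanur, ``Fast algorithms for online stochastic convex programming,'' in \emph{Proc. SODA}, 2015.
\bibitem{DJW} J. C. Duchi, M. I. Jordan, and M. J. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, vol. 113, 2018.
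\bibitem{BS} R. Bassily and A. Smith, ``Local, private, efficient protocols for succinct histograms,'' in \emph{Proc. STOC}, 2015.
\bibitem{Krivine} J.-L. Krivine, ``Sur la constante de Grothendieck,'' \emph{C. R. Acad. Sci. Paris}, vol. 284, 1977.
\bibitem{Kess} T. Kesselheim, K. Radke, A. T\"onnis, and B. V\"ocking, ``Primal beats dual on online packing LPs in the random-order model,'' in \emph{Proc. STOC}, 2014.
\bibitem{Page} E. S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol. 41, 1954.
\bibitem{Pinelis} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol. 22, 1994.
\bibitem{DR} J. Duchi and R. Rogers, ``Lower bounds for locally private estimation via communication complexity,'' in \emph{Proc. COLT}, 2019.
\bibitem{JMNR} M. Joseph, J. Mao, S. Neel, and A. Roth, ``The role of interactivity in local differential privacy,'' in \emph{Proc. FOCS}, 2019.
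\bibitem{Kalyan} S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone, ``PAC subset selection in stochastic multi-armed bandits,'' in \emph{Proc. ICML}, 2012.
\end{thebibliography}
\end{document}
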